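# Worst-Case Rates of the Support Based Algorithm for the Pseudospectral Abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mengi's support based algorithm converges linearly at a nondegenerate maximizer. We study how slow it can be without nondegeneracy when it is applied to the $\epsilon$-pseudospectral abscissa of an $n\times n$ matrix. The error is the gap between the real parts of the $k$th iterate and of the limit. If the limit is a local maximizer, the error is $O(k^{-n/(n-1)})$, and this rate is attained for every $n\ge2$. If we assume only that the smallest singular value at the limit is simple, the error is $O(k^{-1/(2n^2)})$, and the exponent cannot be raised beyond $(8/3+o(1))/n^2$. With neither assumption there is no polynomial rate: for each positive integer $p$ we construct a matrix with error of order $(\log k)^{-1/p}$. The matrices are specially constructed, but each is slow from an open set of starting points.

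## 1 Introduction

Consider a matrix $A\in\mathbb C^{n\times n}$ with $n\ge2$, a number $\epsilon>0$, and the Hermitian matrix-valued function
$$\mathcal A(z)=(A-zI)^*(A-zI)-\epsilon^2I,\qquad z=x+iy.$$
The $\epsilon$-pseudospectral abscissa of $A$ [16] is the optimal value of
$$\text{maximize }\ x\qquad\text{subject to }\ \lambda(z):=\lambda_{\min}(\mathcal A(z))\le0.\tag{1}$$

The algorithm of Mengi [13, 14] replaces $\lambda$ by a quadratic upper bound. Given a feasible $z_k=x_k+iy_k$, let $v_k$ be a unit eigenvector of $\mathcal A(z_k)$ for $\lambda_k=\lambda(z_k)$, and put $g_k=z_k-v_k^*Av_k$. The support function, with the curvature $\gamma=2$ used in [13, Section 6], is
$$q_k(z)=\lambda_k+2\Re\big(\bar g_k(z-z_k)\big)+|z-z_k|^2=v_k^*\mathcal A(z)v_k\ \ge\ \lambda(z).$$
The next iterate is the rightmost point of the disc $q_k\le0$:
$$z_{k+1}=z_k-g_k+R_k,\qquad R_k=\sqrt{|g_k|^2-\lambda_k}.\tag{2}$$
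If $\lambda_k$ is simple, then $2g_k=\nabla\lambda(z_k)$, with gradients written as complex numbers. Otherwise we allow any choice of $v_k$.

The rate proved in [13] is linear when the limit is a local maximizer with a simple eigenvalue, a nonzero gradient and a positive definite projected Hessian. We ask what rate remains without these conditions. Every run of (2) has a limit $z_*=x_*+iy_*$ (Lemma 2.1), and we write $\delta_k=x_*-x_k$. Our results are as follows, with $d=\lfloor n/2\rfloor-1$.

| Assumption on $z_*$ | Upper bound on $\delta_k$ | Order of $\delta_k$ in an example |
|---|---|---|
| local maximizer | $O(k^{-n/(n-1)})$ | $k^{-n/(n-1)}$, for each $n\ge2$ |
| $\lambda(z_*)$ simple | $O(k^{-1/(2n^2)})$ | $k^{-2/(3d^2+2d-3)}$, for each $n\ge4$ |
| none | $o(1)$ | $(\log k)^{-1/p}$, for each $p$ and some $n=n(p)$ |

For $n=10$, the size used in the experiments of [13], the second example has error of order $k^{-2/53}$. In the second and third examples the limit is not a local maximizer. All constants may depend on $A$, $\epsilon$ and the run.

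Iteration (2) is closely related to the moving balls method of Auslender, Shefi and Teboulle [2]. For smooth semialgebraic problems satisfying the Mangasarian–Fromovitz condition, Bolte and Pauwels [3] proved that the latter converges at least at a polynomial rate, with an unspecified exponent. Liu and Pan [12] treat nonsmooth upper-$C^2$ constraints under a bounded multiplier property, with rates in terms of a Kurdyka–Łojasiewicz exponent. Our bounds give explicit exponents, with examples showing how far they can be improved. The third example shows that semialgebraicity alone gives no polynomial rate for (2). The analysis in [14] finds the algorithm insensitive to multiple eigenvalues. For the worst-case rate in (1), we find this to be true at maximizers and false at general limits.

Singular points of pseudospectral boundaries are studied in [4, 11]. Our second example rests on a singularity whose order is quadratic in $n$. Such singularities are known for general plane curves [8]; here they must be realized by a smallest singular value.

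Section 2 collects elementary facts about the iteration. Sections 3, 4 and 5 establish the three rows of the table.

## 2 The Iteration and Its Convergence

Throughout, $c$ and $C$ are positive constants, $a\asymp b$ means $cb\le a\le Cb$, and $z^+$ is the iterate following $z$. The polynomial $D(x,y)=\det\mathcal A(x+iy)$ is monic of degree $2n$ in $y$.

We use two classical facts [10]. A simple eigenvalue of an analytic matrix function is analytic. By Rellich's theorem, a Hermitian matrix that is analytic in one real variable is diagonalized by an analytic unitary matrix.

**Lemma 2.1.** *From any feasible $z_0$, the iterates are feasible and*
$$2\epsilon\,(x_{k+1}-x_k)\ \ge\ (R_k+\Re g_k)(x_{k+1}-x_k)=(\Im g_k)^2+|\lambda_k|.\tag{3}$$
*They converge to a point $z_*$ with $\lambda(z_*)=0$.*

*Proof.* Feasibility follows from $\lambda\le q_k$. Since $|g_k|^2\le\|(A-z_kI)v_k\|^2=\lambda_k+\epsilon^2$, we have $|g_k|\le R_k\le\epsilon$. Together with $x_{k+1}-x_k=R_k-\Re g_k$, this gives (3).

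The feasible set is bounded, so $x_k$ increases to a limit $x_*$. By (3), $\lambda_k\to0$ and $z_{k+1}-z_k\to0$. The accumulation points therefore form a connected subset of the finite set $\{x_*+iy:D(x_*,y)=0\}$. ∎

Rates will come from the following observation, proved by taking differences of $a_k^{-\ell}$. If $a_k\downarrow0$ and $\ell>0$, then
$$a_k-a_{k+1}\ge c\,a_k^{1+\ell}\ \text{ for large }k\quad\Longrightarrow\quad a_k=O(k^{-1/\ell}).\tag{4}$$
If $a_k>0$ and $a_k-a_{k+1}\asymp a_k^{1+\ell}$, then $a_k\asymp k^{-1/\ell}$.

The next lemma is a form of the known quadratic growth of the resolvent norm [6]. It implies the theorem of Gürbüzbalaban and Overton [7] that rightmost points are not resolvent-critical.

**Lemma 2.2.** *Suppose $\lambda(z_*)=0$ and $v^*(A-z_*I)v=0$ for a unit vector $v\in\ker\mathcal A(z_*)$. Then, for some $b\in\mathbb C$ and $c>0$,*
$$\lambda(z_*+h)\le-c|h|^2+\Re(bh^2)+O(|h|^3).$$
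*In particular, $z_*$ is not a local maximizer of (1).*

*Proof.* Shift so that $z_*=0$, and write $Av=\epsilon u$, $A^*u=\epsilon v$. Then $v^*A^{-1}v=u^*v/\epsilon=0$. The vector $w=v+hA^{-1}v$ satisfies
$$\|w\|^2=1+|h|^2\|A^{-1}v\|^2,\qquad (A-hI)w=\epsilon u-h^2A^{-1}v.$$
Its Rayleigh quotient gives the inequality. The quadratic part is negative on an open cone symmetric about $0$, and such a cone meets $\Re h>0$. ∎

Finally, where $\lambda$ is simple and equals $-\zeta^2$ with $\zeta>0$, iteration (2) reads
$$z^+=z+\zeta X,\qquad X=\nabla\zeta+\sqrt{1+|\nabla\zeta|^2}.\tag{5}$$
Note that $\Re X>0$.

## 3 Rate of Convergence to a Local Maximizer

**Theorem 3.1 (Upper Bound).** *Suppose $z_*$ is a local maximizer of (1). Whatever the multiplicity of $\lambda(z_*)$,*
$$\delta_k=O(k^{-n/(n-1)})\qquad\text{and}\qquad|z_k-z_*|=O(k^{-1/(2n-2)}).$$

*Proof.* Shift so that $z_*=0$. Let $v\in\ker\mathcal A(0)$ be a unit vector and $g=-v^*Av$. The disc $|z+g|\le|g|$ is feasible, so $g$ is real and nonnegative. Lemma 2.2 gives $g>0$. Hence $-(A+A^*)$ is positive definite on $\ker\mathcal A(0)$. Let $r$ be the dimension of this kernel.

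By Rellich's theorem there is an analytic unitary $U(y)$ with
$$U^*\mathcal A(x+iy)U=\operatorname{diag}(\mu_j(y))+xK,\qquad K=U^*(xI-A-A^*)U,$$
where $\mu_j(0)=0$ for $j\le r$ and $\mu_j(0)>0$ for $j>r$. Local maximality gives $\mu_j\ge0$ near $0$. Since $\prod\mu_j=D(0,y)$ has degree $2n$, for $j\le r$ we have $\mu_j\sim c_jy^{2m_j}$ with $c_j>0$ and $m:=\max m_j\le n$.

Let $z$ be an iterate near $0$, so that $x\le0$, and write its eigenvector as $v=Uw$. The eigenvalue equation gives $w_j=O(x)$ for $j>r$. We claim that
$$|y|^{2m}\le C|x|,\qquad |x|\le C\big(|y|^{2m}+|\lambda|\big).\tag{6}$$
The first inequality follows from $\sum\mu_j|w_j|^2+x\,w^*Kw=\lambda\le0$. For the second, use $\lambda\le\mu_j+xK_{jj}$ with $m_j=m$, and recall that $K_{jj}\ge c$.

Since $v$ is an eigenvector and $U^*U=I$, the terms containing $U'$ cancel when we differentiate in $y$. Thus
$$2\Im g=v^*\mathcal A_yv=w^*(U^*\mathcal AU)_yw=\sum_{j\le r}\mu_j'(y)|w_j|^2+O(x).$$
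Every $\mu_j'(y)$ in this sum has the sign of $y$, so $|\Im g|\ge c|y|^{2m-1}-C|x|$. By (6), it follows that $|y|^{2m-1}\le C(|\Im g|+|\lambda|)$, and then that
$$|x|^{2-1/m}\le C\big(|y|^{4m-2}+|\lambda|\big)\le C\big((\Im g)^2+|\lambda|\big).$$
Now (3) gives $\delta_k-\delta_{k+1}\ge c\,\delta_k^{2-1/n}$. Both claims follow from (4) and (6). ∎

The matching example has a boundary with contact of order $2n$ with a vertical line. Identity (7) below is an instance of Kalman's return difference identity [9].

**Theorem 3.2 (Sharpness).** *For every $n\ge2$ there is a real $n\times n$ matrix for which, with $\epsilon=1$, the origin is the unique global maximizer of (1), and*
$$\delta_k\asymp k^{-n/(n-1)},\qquad|z_k|\asymp k^{-1/(2n-2)}$$
*for a nonempty open set of feasible starting points.*

*Proof.* Let $J$ be the nilpotent Jordan block. For small $\eta>0$ we seek $A=\frac\eta2(J-J^T)-S$, with $S$ symmetric, such that $A^TA=I+\eta^2J^TJ$. At $\eta=0$ a solution is $S=I$, and the derivative of the equation in $S$ is twice the identity. The implicit function theorem gives a solution near $I$. Since $A-A^T=\eta(J-J^T)$,
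$$\mathcal A(iy)=(\eta J-iyI)^*(\eta J-iyI).\tag{7}$$

Thus the resolvent norm is at most $1$ on the imaginary axis, with equality only at $0$. The eigenvalues of $A$ are near $-1$, so by the maximum principle the resolvent norm is less than $1$ for $x>0$. Hence $0$ is the unique global maximizer.

By (7), $\lambda(0)$ is simple and $D(0,y)=y^{2n}$. Therefore $\lambda(iy)=\rho y^{2n}(1+O(y))$ with $\rho>0$. Also $\lambda_x(0)>0$, because $S$ is positive definite.

Let $\Omega$ be the set of points near $0$ with $0<y<y_0$ and $-y^{2n}\le\lambda\le0$. It has nonempty interior, and $-x\asymp y^{2n}$ on it. For $z\in\Omega$, (2) and (3) give
$$y^+=y-n\rho y^{2n-1}+O(y^{2n}),\qquad x^+-x=O(y^{2n}).$$
The support function agrees with $\lambda$ to first order at $z$ and vanishes at $z^+$. Hence $|\lambda(z^+)|=O(y^{4n-2})=o(y^{2n})$, and $\Omega$ is invariant when $y_0$ is small. The rates follow from the two-sided form of (4). ∎

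## 4 A Simple Eigenvalue at the Limit: Exponents of Order $1/n^2$

Let $\mathcal H_d$ be the space of real-valued polynomials $\sum_{0\le j,l\le d}c_{jl}z^j\bar z^l$. The coefficient matrix $(c_{jl})$ is Hermitian, so $\mathcal H_d$ has real dimension $(d+1)^2$. We have $D\in\mathcal H_n$. Factorizations are taken in $\mathbb R[x,y]$.

We use Bézout's theorem on $\mathbb P^1\times\mathbb P^1$: coprime members of $\mathcal H_a$ and $\mathcal H_b$ have intersection multiplicity at most $2ab$ at any point.

**Theorem 4.1 (Upper Bound).** *If $\lambda(z_*)$ is simple, or if $D$ has no repeated factor, then $\delta_k=O(k^{-1/(2n^2)})$.*

*Proof.* Shift so that $z_*=0$.

*Case 1: no repeated factor of $D$ vanishes at $0$.* Evaluate $D_y=\operatorname{tr}(\operatorname{adj}(\mathcal A)\mathcal A_y)$ in an orthonormal eigenbasis containing $v_k$. At $z_k$ we obtain
$$|D|\le C|\lambda_k|,\qquad|D_y|\le C(|\lambda_k|+|\Im g_k|).$$
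In particular, $D$ and $D_y$ vanish at $0$.

Let $W$ be the Weierstrass polynomial of $D$ in $y$ at $0$, and let $\Delta(x)$ be its discriminant. The order of $\Delta$ at $0$ is the intersection multiplicity of $W$ and $W_y$. This equals that of $D_0$ and $(D_0)_y$, where $D_0$ is the squarefree part of $D$. These polynomials are coprime and lie in $\mathcal H_n$, so the order is at most $2n^2$.

The discriminant of a monic polynomial $\sum c_jy^j$ is invariant under translation of $y$ and lies in the ideal generated by $c_0$ and $c_1^2$. Thus, at $z_k$,
$$|x_k|^{2n^2}\le C|\Delta(x_k)|\le C(|W|+|W_y|^2)\le C\big(|\lambda_k|+(\Im g_k)^2\big).$$
The claim follows from (3) and (4).

*Case 2: $\lambda(0)$ is simple, and $f^2$ divides $D$ for an irreducible $f$ with $f(0)=0$.* Near $0$, the quotient $D/\lambda$ is positive and analytic. Hence $\lambda=-uf^2$ with $u$ analytic, and $\nabla\lambda(0)=0$. By Lemma 2.2, the Laplacian of $\lambda$ at $0$ is negative. Therefore $u(0)>0$ and $\nabla f(0)\ne0$.

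Put $\zeta=\pm\sqrt u\,f$ and $\zeta_k=\zeta(z_k)$, considering only large $k$. If some $\zeta_k$ vanishes, the sequence becomes constant. Otherwise $\lambda<0$ on each segment $[z_k,z_{k+1}]$, by convexity of $q_k$. We can then choose the sign so that every $\zeta_k$ is positive. By (5),
$$x_{k+1}-x_k\asymp\zeta_k,\qquad\zeta_{k+1}=\zeta_k\big(1+\chi(z_k)+O(\zeta_k)\big),$$
where
$$\chi=|\nabla\zeta|^2+\zeta_x\sqrt{1+|\nabla\zeta|^2}$$
is the derivative of $\zeta$ along $X$. In particular, $\sum\zeta_k<\infty$. If $\chi(0)\ne0$, it must be negative, and convergence is linear.

Suppose $\chi(0)=0$. Then $X(0)$ is tangent to the curve $f=0$, which is therefore a graph over $x$. Let $\chi_0(x)$ be the restriction of $\chi$ to it, so that
$$\zeta_{k+1}=\zeta_k\big(1+\chi_0(x_k)+O(\zeta_k)\big).$$
If $\chi_0\ge0$ just to the left of $0$, summability of $\zeta_k$ would keep $\zeta_k$ bounded away from zero, a contradiction. So $\chi_0(x)\sim-c|x|^\ell$ as $x\uparrow0$, for an integer $\ell\ge1$.

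The recurrence now gives $\zeta_j\le C\zeta_k$ for $j\ge k$. Summing it yields
$$\zeta_k\ge c\sum_{j\ge k}|x_j|^\ell(x_{j+1}-x_j)-C\sum_{j\ge k}\zeta_j^2\ \ge\ c\,\delta_k^{\ell+1}-o(\zeta_k).$$
Thus $\delta_k=O(k^{-1/\ell})$ by (4).

It remains to bound $\ell$. Put $T=\operatorname{tr}\operatorname{adj}\mathcal A$. On the curve we have $T>0$ and $D_{yy}=-2T\zeta_y^2$. Hence, on the curve,
$$\chi\cdot\big(2|\nabla\zeta|^2-\chi\big)=|\nabla\zeta|^2\zeta_y^2-\zeta_x^2=-\frac u{2T}\,G,\qquad G=|\nabla f|^2D_{yy}+2Tf_x^2.$$
So $\ell$ is the intersection multiplicity of $f\in\mathcal H_{\lfloor n/2\rfloor}$ and $G\in\mathcal H_{2n}$. They are coprime because $\chi_0\not\equiv0$. Therefore $\ell\le2n^2$. ∎

Along a line, $\lambda$ vanishes to order at most $2n$. The next lemma shows that along its own ridge it can vanish to order about $3n^2/4$.

**Lemma 4.2.** *Let $d\ge1$, $n=2d+2$ and $m=3d^2+2d-1$. There are $A\in\mathbb C^{n\times n}$, $\epsilon>0$ and $z_*\in\mathbb C$ such that, near $z_*$, the eigenvalue $\lambda$ is simple and*
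$$\lambda(z)=V(y)-a(z)\,(h(y)-x)^2.\tag{8}$$
*Here $V,a,h$ are analytic, $V\sim\rho(y-y_*)^m$ with $\rho>0$, and*
$$h(y_*)=x_*,\qquad \tfrac12<-h'(y_*)<2,\qquad0<a(z_*)<10^{-4}.$$

*Proof.* *Step 1: a double curve.* For small $\eta>0$ put $f_0=(|z|^2-1)(1+\eta|z|^2)^{d-1}$. In $f_0^2$, the constant term is $1$ and the coefficient of $|z|^2$ is at least $-2$. For $2\le j\le2d$, the coefficient of $|z|^{2j}$ is $\binom{2d-2}{j-2}\eta^{j-2}(1+O(\eta))$. So $f_0^2+3|z|^2\in\mathcal H_{2d}$ has a positive definite coefficient matrix.

Products from $\mathcal H_j$ and $\mathcal H_{d-j}$ form a set of dimension at most $(d+1)^2-2j(d-j)$. Hence there is an irreducible $f\in\mathcal H_d$ arbitrarily close to $f_0$. Choose it so close that it has degree $d$ in $z$ and $f^2+3|z|^2$ still has a positive definite coefficient matrix. Near $e^{i\pi/4}$ its zero set is an arc $x=h_0(y)$, on which $f_x\ne0$ and $h_0'$ is close to $-1$.

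A member of $\mathcal H_{2d}$ vanishes on this arc exactly when it lies in $f\mathcal H_d$. The restrictions to the arc therefore form a space of analytic functions of dimension
$$(2d+1)^2-(d+1)^2=m+1.$$
Choose $y_*$ at which their Wronskian is nonzero. There is then a subspace $\mathcal P\subset\mathcal H_{2d}$ which is mapped bijectively onto $\mathbb R^{m+1}$ by taking the derivatives of orders $0,\dots,m$ of $P(h_0(y),y)$ at $y_*$.

*Step 2: unfolding.* For small $P\in\mathcal P$ and $\omega\ge0$, put
$$Q_P=f^2+3|z|^2-P,\qquad b(z)=\sqrt3\,z(1+\omega z)^{2d+1},\qquad F_{P,\omega}=\frac{|b|^2}{Q_P}-1.$$
Thus $F_{0,0}=-f^2/Q_0$. For any $F$ close to $F_{0,0}$ near the arc, we have $F_{xx}<0$, and the equation $F_x=0$ defines a curve $x=h(y)$. Let $\Phi(F)\in\mathbb R^{m+1}$ list the derivatives of orders $0,\dots,m$ of $F(h(y),y)$ at $y_*$.

We have $\Phi(F_{0,0})=0$. Since $F_x=0$ on the arc, the first variation of $F(h(y),y)$ with respect to $P$ is the restriction of $P/(3|z|^2)$ to the arc. By Step 1, $P\mapsto\Phi(F_{P,0})$ is a local diffeomorphism. For small $\rho_0>0$, the equation
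$$\Phi(F_{P,\omega})=(0,\dots,0,\rho_0)\tag{9}$$
therefore has, at $\omega=0$, a solution $P$ with nonsingular Jacobian. Such a solution persists for small $\omega>0$. Fix one such $\omega$.

*Step 3: realization.* Write $Q_P=\|C_P(1,z,\dots,z^{n-2})^T\|^2$, with $C_P$ invertible and analytic in $P$. Let $b_n$ be the leading coefficient of $b$, and let $B$ be the companion matrix satisfying
$$(zI-B)(1,z,\dots,z^{n-1})^T=e_n\,b(z)/b_n.$$
Define $A=SBS^{-1}$ with $S=\operatorname{diag}(C_P,\epsilon b_n)$. Then
$$\epsilon(zI-A)^{-1}=\operatorname{diag}(C_P,\epsilon b_n)\,(zI-B)^{-1}\operatorname{diag}(\epsilon C_P^{-1},1/b_n).$$

The right side is analytic at $\epsilon=0$. There it has a single nonzero column, of squared norm $Q_P/|b|^2$, so its largest singular value is simple. Consequently
$$\lambda/\epsilon^2=\|\epsilon(zI-A)^{-1}\|^{-2}-1$$
is analytic in $(x,y,P,\epsilon)$ near $\epsilon=0$, where it equals $F_{P,\omega}$.

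By the implicit function theorem, (9) can be solved with $\lambda/\epsilon^2$ in place of $F_{P,\omega}$ for all small $\epsilon$. Taylor expansion in $x$ about $h(y)$ gives (8), with $a=O(\epsilon^2)$. ∎

**Theorem 4.3 (Lower Bound).** *Let $n\ge4$ and $d=\lfloor n/2\rfloor-1$. There are $A\in\mathbb C^{n\times n}$, $\epsilon>0$ and a nonempty open set of feasible starting points for which $\lambda(z_*)$ is simple and*
$$\delta_k\asymp k^{-2/(3d^2+2d-3)}.$$

*Proof.* Take the matrix of Lemma 4.2. If $n$ is odd, append a $1\times1$ block far to the left. Shift $z_*$ to $0$, and put
$$a_0=a(0),\quad\kappa=-h'(0),\quad\beta=a_0(1+\kappa^2),\quad s=h(y)-x,\quad w=\sqrt{V(y)/a_0}.$$
Let $\Omega$ consist of the feasible points with $0<y<y_0$ and $0<s\le5w$. It has nonempty interior. Below, all $o(\cdot)$ terms are uniform on $\Omega$ as $y\to0$.

Feasibility gives $s\ge(1+o(1))w$. Thus $s\asymp y^{m/2}$, and $V'=o(s)$ because $m\ge4$. From (8),
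$$g=a_0(1+i\kappa)s+o(s),\qquad R=s\sqrt{a_0\beta+a_0(1-w^2/s^2)}+o(s).$$
Hence
$$y^+=y-a_0\kappa s+o(s),\qquad s^+=(1+\beta)s-R+o(s),\qquad w^+/w\to1.$$

Since $\beta\le5a_0$ and $a_0<10^{-4}$, we have $s/2<s^+<2s$. If $s\ge2w$, we also have $s^+\le(1-\sqrt{a_0}/2)s$. Whether or not $s\ge2w$, it follows that $0<s^+\le5w^+$ when $y_0$ is small. So $\Omega$ is invariant.

On $\Omega$ we have $y-y^+\asymp y^{m/2}$ and $-x\sim\kappa y$. The two-sided form of (4) gives $\delta_k\asymp k^{-2/(m-2)}$. ∎

Starting at the rightmost eigenvalue, as in [13], does not prevent this behavior. Before the shift, the matrix of Lemma 4.2 has eigenvalues $0$ and $-1/\omega$, while $x_*$ is near $1/\sqrt2$ and $\epsilon$ is small. Choose $z_1\in\Omega$ with $\lambda(z_1)<0$, and append the $1\times1$ block $z_1-\epsilon$. This is the new rightmost eigenvalue. The first step from it leads to $z_1$, and the new block plays no further part.

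## 5 A Double Eigenvalue at the Limit: Logarithmic Convergence

Fix an integer $p\ge1$ and put $\nu=p+2$. We build a matrix for which $\lambda$ and $\nabla\lambda$ vanish along an arc of the unit circle ending at $1$. The second radial derivative is tuned so that steps just inside the arc are parallel to it, to first order. The third radial derivative has a pole at $1$. It draws the iterates exponentially close to the arc, where the steps are very short.

We prescribe the singular vectors first and recover the matrix from their inner products, in the manner of the lurking isometry argument of interpolation theory [1].

**Jets.** Write $z=t(1+\xi)$ and $\bar z=t^{-1}(1+\xi)$, with $t=e^{i\theta}$ and $\xi$ real. A *jet* is an expression $f=f_0(t)+\xi f_1(t)$ with $f_0,f_1$ rational. Jets are multiplied modulo $\xi^2$. For $j\le0\le l$, let $\mathcal M[j,l]$ be the space of jets with
$$f_0\in\operatorname{span}\{t^j,\dots,t^l\},\qquad f_1\in\operatorname{span}\{t^j,\dots,t^l,\ (t\pm1)^{-1},\dots,(t\pm1)^{-\nu}\}.$$
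Let $\mathcal N$ be the span of the functionals
$$\ell_1(f)=f_0(1),\qquad\ell_2(f)=\lim_{t\to1}(t-1)^\nu f_1(t).$$
Each $\ell\in\mathcal N$ satisfies $\ell(zf)=\ell(\bar zf)=\ell(f)$. Functionals act on vectors entry by entry. With $N=15$, set
$$\mathcal S=\mathcal M[-N,N],\qquad\mathcal V=\mathcal M[-N-2,N+1],\qquad\mathcal U=\mathcal M[-N-1,N+2].$$

We seek vectors of jets $u=u_0+\xi u_1$ and $v=v_0+\xi v_1$, and a matrix $A$, with
$$(A-zI)v=\epsilon u,\qquad(A^*-\bar zI)u=\epsilon v.\tag{10}$$
Put $\alpha=(z-1)v+\epsilon u$ and $\beta=(\bar z-1)u+\epsilon v$. Let a tilde denote evaluation at independent variables $(\tilde t,\tilde\xi)$, with $\tilde\xi^2=0$. Call the pair $(u,v)$ *balanced* if
$$E:=\tilde u^*\alpha-\tilde\beta^*v=(z-\tilde z)\,\tilde u^*v+\epsilon\,\tilde u^*u-\epsilon\,\tilde v^*v$$
vanishes. Solutions of (10) are balanced, and $E$ is additive when pairs are stacked.

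Suppose a balanced pair has the entries of $v,\alpha$ in $\mathcal V$ and those of $u,\beta$ in $\mathcal U$. Then
$$\ell'(u)^*\ell(\alpha)=\ell'(\beta)^*\ell(v)\qquad(\ell\in\mathcal V^*,\ \ell'\in\mathcal U^*).\tag{11}$$
Define Hermitian forms on $\mathcal V^*$ and $\mathcal U^*$, respectively, by
$$K_1(\ell)=\|\ell(\alpha)\|^2-\epsilon^2\|\ell(v)\|^2,\qquad K_2(\ell)=\|\ell(\beta)\|^2-\epsilon^2\|\ell(u)\|^2.$$
For $\ell\in\mathcal N$ we have $\ell(\alpha)=\epsilon\ell(u)$ and $\ell(\beta)=\epsilon\ell(v)$. By (11), $\mathcal N$ lies in the kernel of both forms.

We also need Parrott's theorem [15]. Given the first block row and first block column of a $2\times2$ block matrix, the remaining block can be chosen so that the norm of the matrix is the larger of their two norms.

**Lemma 5.1.** *For a balanced pair as above, suppose the entries of $v$ span $\mathcal V$, the entries of $u$ span $\mathcal U$, and $K_1,K_2$ are positive definite modulo $\mathcal N$. Then (10) holds for a matrix $A$ such that $\epsilon$ is the smallest singular value of $A-I$, with multiplicity exactly two.*

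*Proof.* The maps $\ell\mapsto\ell(v)$ and $\ell\mapsto\ell(u)$ are injective. Since $K_1,K_2\ge0$, so are $\ell\mapsto\ell(\alpha)$ and $\ell\mapsto\ell(\beta)$. On the ranges $\mathcal D_1,\mathcal D_2$ of the last two maps, define injective maps by
$$T_1\ell(\alpha)=\epsilon\ell(v),\qquad T_2\ell(\beta)=\epsilon\ell(u).$$
By (11), $b^*T_1a=(T_2b)^*a$ for $a\in\mathcal D_1$ and $b\in\mathcal D_2$.

The spaces $\mathcal Y=\{\ell(u):\ell\in\mathcal N\}\subset\mathcal D_1$ and $\mathcal X=\{\ell(v):\ell\in\mathcal N\}\subset\mathcal D_2$ have dimension two. The maps $T_1,T_2$ restrict to mutually inverse isometries between them. It follows that $T_1$ maps $\mathcal D_1\cap\mathcal Y^\perp$ into $\mathcal X^\perp$, and $T_2$ maps $\mathcal D_2\cap\mathcal X^\perp$ into $\mathcal Y^\perp$. Both restrictions are strict contractions by hypothesis. Parrott's theorem gives a matrix $T$ extending $T_1$, with $T^*$ extending $T_2$, that maps $\mathcal Y^\perp$ into $\mathcal X^\perp$ with norm less than $1$.

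Suppose $T$ is singular, and take nonzero null vectors of $T$ and $T^*$. Their components $a\in\mathcal D_1^\perp$ and $b\in\mathcal D_2^\perp$ are nonzero, since $T_1,T_2$ are injective. Hence $a\notin\operatorname{range}T^*$ and $b\notin\operatorname{range}T$. Adding a small multiple of $ba^*$ raises the rank of $T$ and preserves its other properties. We may therefore take $T$ invertible, and $A=I+\epsilon T^{-1}$ is the required matrix. ∎

**Lemma 5.2.** *For some $\epsilon>0$ there is a pair satisfying the hypotheses of Lemma 5.1 such that $c_0=\|u_0\|^2+\|v_0\|^2$ is constant on the circle and*
$$\Re\big(t(u_0^*v_1+u_1^*v_0)\big)=\frac{c_0}{2\epsilon}\cot^2\theta,\qquad\Re(t\,u_1^*v_1)\sim\theta^{-2\nu}\quad(\theta\to0).\tag{12}$$

*Proof.* We stack four kinds of pairs.

**(i) Jordan pairs.** Let $J$ be the $N\times N$ lower shift, and let $\sigma(r)$ be the second smallest singular value of $J-rI$, for $r\ge0$. Weyl's inequality gives $\sigma(r)\ge|1-r|$, while $\sigma(1)=2\sin(3\pi/62)<1/3$. So $\sigma$ has a minimum at some $r_0>2/3$, with $0<\sigma(r_0)<1/3$. This singular value is simple, because $(J-r_0I)^T(J-r_0I)$ is an unreduced tridiagonal matrix.

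Put $A_0=J/r_0$ and $\epsilon=\sigma(r_0)/r_0<1/2$. Then $A_0-(1+\xi)I$ has a singular value $\epsilon+O(\xi^2)$, with analytic singular vectors $\hat u(\xi),\hat v(\xi)$. The jets with entries $t^{1-j}\hat u_j$ and $t^{-j}\hat v_j$, for $1\le j\le N$, solve (10) for $A_0$. Include four copies of this pair, multiplied by
$$t^{N+2},\qquad\xi t^{N+2},\qquad t^{-2},\qquad\xi t^{-2}.$$

We record two properties. First, at $\xi=0$ the end entries of $\hat u$ and $\hat v$ are nonzero, by tridiagonality. So are $\hat u_2=r_0(1-\epsilon^2)\hat u_1$ and $\hat v_{N-1}=r_0(1-\epsilon^2)\hat v_N$.

Second, a $2\times2$ Jordan block with eigenvalue $-r_0$ has smallest singular value $(\sqrt{1+4r_0^2}-1)/2>1/3$. Therefore
$$\|(A_0-I)a\|>\epsilon\|a\|,\qquad\|(A_0^*-I)b\|>\epsilon\|b\|\tag{13}$$
for nonzero $a\in\operatorname{span}\{e_{N-1},e_N\}$ and $b\in\operatorname{span}\{e_1,e_2\}$.

**(ii) A pair that sets the second derivative.** Let $\varphi=c_1\cot^2\theta+c_2$, with real constants to be chosen. Here $\cot^2\theta=-(t^2+1)^2/(t^2-1)^2$. Include
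$$v=(\bar z,\ \bar z\xi\varphi,\ 1+\xi\varphi/\epsilon,\ 0)^T,\qquad u=(\xi\varphi,\ 1,\ 0,\ \bar z(1+\xi\varphi/\epsilon))^T.$$
For this pair $\tilde u^*v=\bar z(\xi\varphi+\tilde\xi\tilde\varphi)$. Using $z\bar z=1+2\xi$, we find
$$E=\xi\tilde\xi\,\big[\,2\tilde\varphi+(\epsilon-\epsilon^{-1})(1-\tilde t/t)\,\varphi\tilde\varphi\,\big].$$

**(iii) Pairs that set the third derivative and restore balance.** By partial fractions we can write
$$\frac{\varphi-\tilde\varphi}{t-\tilde t}+t^{-1}(t-1)^{-\nu}\,\overline{(\tilde t-1)^{-\nu}}=\tilde b^*a,$$
where $a,b$ are vectors of rational functions and the entries of $\xi a,\xi b$ lie in $\mathcal M[-1,0]$. Include $(u,v)=(\xi b,\xi a)$.

This adds $\varphi-\tilde\varphi$ and Hermitian kernels to the bracket in (ii). The bracket thus becomes a Hermitian kernel of finite rank. Diagonalize it as $\epsilon(\tilde a_+^*a_+-\tilde a_-^*a_-)$, with the entries of $\xi a_\pm$ in $\mathcal M[-1,0]$. Including $(0,\xi a_+)$ and $(\xi a_-,0)$ makes the stack balanced.

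**(iv) Pairs that enforce positivity.** For $f\in\mathcal S$, the pair $u=(0,f)^T$, $v=(f,0)^T$ is balanced and has $\tilde u^*v=0$. It adds $|\ell((z-1)f)|^2$ to $K_1$ and $|\ell((\bar z-1)f)|^2$ to $K_2$. Include it for $f=C_0t^j$ with $|j|\le N$, and for $C_1$ times each member of a basis of the multiples of $\xi$ in $\mathcal S$. The constants $C_0,C_1>0$ are chosen below.

The stack has the entries of $v,\alpha$ in $\mathcal V$ and those of $u,\beta$ in $\mathcal U$. The entries from (iv) span $\mathcal S$, and the nonzero entries recorded in (i) supply the remaining powers of $t$. So the spanning hypotheses hold.

*Positivity.* We use the following fact twice. If a form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite. We work modulo $\mathcal N$.

Let $\mathcal W=\mathcal M[-N,N+1]$, and let $\mathcal B\subset\mathcal V^*$ be its annihilator. Let $\mathcal L$ be the space of functionals depending only on $f_0$. By counting dimensions,
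$$(z-1)\mathcal S=\mathcal W\cap\ker\ell_1\cap\ker\ell_2.$$
Multiplication by $z-1$ also maps the multiples of $\xi$ in $\mathcal S$ onto those in $\mathcal W\cap\ker\ell_2$. Hence the part of $K_1$ containing $C_1$ has kernel $\mathcal L+\mathcal B+\mathcal N$. Within this space, the part containing $C_0$ has kernel $\mathcal B+\mathcal N$.

On $\mathcal B$, only the last two Jordan pairs contribute to $K_1$. For them, $\ell(v)\in\operatorname{span}\{e_{N-1},e_N\}$ and $\ell(\alpha)=(A_0-I)\ell(v)$. By (13) and the spanning property, $K_1$ is positive definite on $\mathcal B$.

The restriction of $K_1$ to $\mathcal L+\mathcal B$ does not depend on $c_1,c_2,C_1$, since these functionals annihilate the multiples of $\xi$ in $\mathcal W$. We can thus fix $C_0$ so that, for every $c_1,c_2$, all large $C_1$ make $K_1$ positive definite modulo $\mathcal N$. The same argument applies to $K_2$, using $\bar z$, the space $\mathcal M[-N-1,N]$ and the first two Jordan pairs. Fix $C_0$ large enough for both.

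*Choice of the remaining constants.* Each entry of $u_0$ and $v_0$ is a monomial. So $c_0$ is constant, and it is independent of $c_1,c_2,C_1$. The first expression in (12) equals $2\varphi$, from (ii), plus a constant from (i). Choose $c_1,c_2$ to obtain the stated identity, and then choose $C_1$ large. The second expression in (12) is $|t-1|^{-2\nu}+O(|\theta|^{-3})$, with the leading term coming from (iii). ∎

From now on $A$ is the matrix given by Lemmas 5.1 and 5.2. Write $z=(1-s)e^{i\theta}$, with $\theta>0$ small. The symbol $O^*(s^j)$ denotes a quantity bounded by $C\theta^{-C}|s|^j$, where $C$ depends only on $A$ and $\epsilon$.

**Lemma 5.3.** *For $|s|\le c\,\theta^{2\nu-2}$, the eigenvalue $\lambda$ is simple and*
$$\lambda=-s^2\cot^2\theta+B(\theta)s^3+s^4r(s,\theta),\qquad B(\theta)\sim b\,\theta^{-2\nu},$$
*where $b=4\epsilon/c_0$. The function $r$ and its first derivatives are $O^*(1)$.*

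*Proof.* Write
$$\begin{pmatrix}-\epsilon I&A-zI\\A^*-\bar zI&-\epsilon I\end{pmatrix}=M_0+\xi M_1,\qquad M_1=-\begin{pmatrix}0&tI\\\bar tI&0\end{pmatrix},\qquad\psi_j=\begin{pmatrix}u_j\\v_j\end{pmatrix}.$$
The eigenvalues of this matrix are $\pm\sigma_j(A-zI)-\epsilon$. Equation (10) says that $M_0\psi_0=0$ and $M_0\psi_1=-M_1\psi_0$. By (12),
$$\psi_1^*M_0\psi_1=-\psi_0^*M_1\psi_1=\frac{c_0}{2\epsilon}\cot^2\theta,\qquad\psi_1^*M_1\psi_1\sim-2\theta^{-2\nu}.\tag{14}$$

For small $\theta$, exactly two eigenvalues of $M_0$ are near zero. One is $0$; call the other $\mu(\theta)$. Since $M_0\psi_1$ is bounded, the remaining eigenvalues contribute $O(1)$ to $\psi_1^*M_0\psi_1$. As $\|\psi_1\|=O(\theta^{-\nu})$, (14) forces $\mu(\theta)\ge c\,\theta^{2\nu-2}$. Thus $\epsilon$ is the smallest singular value of $A-tI$, and it is separated from the others by this gap.

Consequently $\lambda$ extends as a bounded holomorphic function of $(s,\theta)$ to a polydisc of radius $c\,\theta^{2\nu-2}$ about $(0,\theta)$. Cauchy's estimates give the bounds on the Taylor remainder $r$.

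For fixed $\theta$, the vector $\psi_0+\xi\psi_1$ has residual $O(\xi^2)$, so its Rayleigh quotient gives the eigenvalue up to $O(\xi^4)$. Therefore
$$\frac\lambda{2\epsilon}=\frac{\xi^2\psi_0^*M_1\psi_1+\xi^3\psi_1^*M_1\psi_1}{c_0+2\xi\,\Re\,\psi_0^*\psi_1}+O(\xi^4).$$
The denominator changes the cubic coefficient by $O(\theta^{-\nu-2})$, which is $o(\theta^{-2\nu})$ because $\nu\ge3$. Now use (14) and $\xi=-s$. ∎

**Theorem 5.4 (Logarithmic Convergence).** *For every integer $p\ge1$ there are a square matrix $A$, a number $\epsilon>0$ and a nonempty open set of feasible starting points for which $z_k\to1$ and*
$$\delta_k\asymp(\log k)^{-1/p}.$$
*At every iterate, $\lambda$ is simple and has nonzero gradient. At the limit it has multiplicity two.*

*Proof.* Let $\Omega=\{0<\theta<\theta_0,\ 0<s<\theta^L\}$, with $L$ large and then $\theta_0$ small. By Lemma 5.3, on $\Omega$ the eigenvalue is simple and $\lambda=-\zeta^2<0$, with
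$$\zeta=s\cot\theta+O^*(s^2),\qquad\zeta_s=\cot\theta-Bs\tan\theta+O^*(s^2),\qquad\zeta_\theta=O^*(s).$$
In particular $\nabla\lambda\ne0$. Since $\nabla\zeta=e^{i\theta}(-\zeta_s+i\zeta_\theta/(1-s))$,
$$\sqrt{1+|\nabla\zeta|^2}=\frac1{\sin\theta}-Bs\sin\theta+O^*(s^2).$$
The terms $\pm\cot\theta$ cancel in the radial component of the field $X$ in (5), leaving
$$\Re(e^{-i\theta}X)=Bs\tan\theta\sin^2\theta+O^*(s^2),\qquad\Im(e^{-i\theta}X)=-1+O^*(s).$$
Taking the modulus and argument of $z^+=z+\zeta X$, we obtain
$$s^+=s-s^2\big(B\sin^2\theta+\tfrac12\cot^2\theta\big)+O^*(s^3),\qquad\theta^+=\theta-s\cot\theta+O^*(s^2).$$
For $L$ large, it follows uniformly on $\Omega$, as $\theta\to0$, that
$$\frac{s^+}s=1-(b+o(1))\frac s{\theta^{2p+2}},\qquad\frac{\theta^+}\theta=1-(1+o(1))\frac s{\theta^2}.\tag{15}$$
Both ratios are close to $1$, and $s$ decreases relatively faster than $\theta^L$. Hence $\Omega$ is invariant.

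By (15), the increments of $\log(1/s_k)$ and of $\theta_k^{-2p}$ are comparable. If $\theta_k$ had a positive limit, $s_k$ would stay bounded away from zero. Then $\theta_k$ would drop by a fixed amount at each step, which is impossible. So $\theta_k\to0$, $z_k\to1$, and
$$\log(1/s_k)\asymp\theta_k^{-2p}.$$

Using (15) once more,
$$\frac1{s_{k+1}}-\frac1{s_k}\asymp\theta_k^{-2p-2}\asymp\big(\log(1/s_k)\big)^{1+1/p}.$$
These increments lie between $c$ and $Cs_k^{-1/2}$, so $ck\le1/s_k\le Ck^2$. Thus $\log(1/s_k)\asymp\log k$, and
$$\delta_k=1-(1-s_k)\cos\theta_k\sim\theta_k^2/2\asymp(\log k)^{-1/p}.\qquad∎$$

## 6 Conclusion

For the pseudospectral abscissa, the exact worst-case exponent of the support based algorithm at a local maximizer is $n/(n-1)$, and multiple eigenvalues do not make it worse. At general limits, multiplicity matters. A simple eigenvalue guarantees a polynomial rate, with worst-case exponent of order $1/n^2$, while a double eigenvalue permits logarithmic rates.

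These lower bounds concern iteration (2). They do not apply to global methods such as the criss-cross algorithm [5]. We have not determined the constant in the exponent of Section 4, which lies asymptotically between $1/2$ and $8/3$, nor the least $n$ for which logarithmic convergence occurs.
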